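# Noncommuting fluctuations limit quantum communication over mixtures of degradable channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The noise in a quantum device is often constant during a run but unknown to the encoder. We study quantum communication in this setting, for mixtures of finite-dimensional memoryless degradable channels, with the receiver informed of the channel. For every such mixture, we prove a single-letter formula for the limiting optimal fidelity at all but countably many rates. Our main result resolves the remaining rates to second order, for finite mixtures that satisfy a spectral regularity condition and a full-rank condition. Both conditions hold for every finite mixture of qubit dephasing, erasure and amplitude damping channels of positive capacity. The limiting fidelity is given by the norm of an explicit operator on finitely many harmonic oscillators, whose commutators come from the gradients of the coherent informations. For three qutrit channels, this norm reduces to Tsirelson's precession problem. In that example, noncommutativity costs order $\sqrt n$ qubits at small error and gains order $\sqrt n$ qubits at larger error.

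---

*Introduction*—How many qubits can be preserved with $n$ uses of a noisy channel at a prescribed error? Kaur, Das, Wilde and Winter [1] bounded this number using extendibility, and asked how such bounds relate to the strong converse for degradable channels [2,3]. Kondra *et al.* [4] have since proved that strong converse by a no-cloning argument, and it is now known for all finite-dimensional channels [5,6]. The $\sqrt n$ correction to the capacity is known for dephasing channels [7], erasure channels of positive capacity [8], and low-noise channels [9]. In each case it has the Gaussian form familiar from classical coding.

These benchmarks assume that the encoder knows the noise. If a device drifts between runs, a better model is a *mixture*: a channel is drawn at random once and then used $n$ times. The quantum capacity of a mixture at vanishing error was found in [10]; see also [11]. For classical mixtures and compound channels, the fixed-error rates and their $\sqrt n$ corrections are also understood [12–14]. We are not aware of corresponding fixed-error results for quantum communication.

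In this paper, we first determine the fixed-error rates for arbitrary mixtures of degradable channels, outside a countable set of exceptional values (Theorem 1). We then determine the $\sqrt n$ correction for finite mixtures of regular degradable channels, under a full-rank condition (Theorem 2). Finally, we show by an example that the result differs from the classical form of the answer in both directions (Corollary 1).

The reason for the difference is simple. Each channel in the mixture prefers its own input statistics. A classical encoder can fix the composition of its codewords at the best compromise. A quantum encoder cannot, because different channels are sensitive to collective observables that do not commute. Choosing a composition is therefore replaced by choosing a quantum state of these observables.

All proofs are in the Supplemental Material below. They build on the symmetric dilation of Morgan and Winter [3], the overlap and polynomial methods of [4,6], the algebras of mean-field observables [15] and of fluctuations [16,17], and decoupling [18].

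*Degradable channels*—All channels act on finite-dimensional systems, and logarithms have base two. A channel $\mathcal N$ from $A$ to $B$ has an isometry $V:A\to BE$ and a complementary channel $\mathcal N^c$ to $E$. We restrict $B$ and $E$ to the supports of $\mathcal N(I)$ and $\mathcal N^c(I)$. The channel is degradable if $\mathcal N^c=\mathcal D\circ\mathcal N$ for some channel $\mathcal D$. Its coherent information is $I(\rho)=H(\mathcal N(\rho))-H(\mathcal N^c(\rho))$.

A *symmetric dilation* consists of an isometry $W:B\to E'C$, with $E'\simeq E$, and a Hermitian unitary $J_C$, such that
$$(J_C\otimes \mathrm{SWAP}_{E'E})\,WV=WV .$$
Every degradable channel has one [3]. The operator
$$T:=W^\dagger(J_C\otimes \mathrm{SWAP}_{E'E})W \tag{1}$$
is then a Hermitian contraction on $BE$ with $TV=V$.

We call $\mathcal N$ **regular** if, for some symmetric dilation, $-1$ is not an eigenvalue of $T$. Section A verifies regularity for:

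- all Hadamard channels, that is, channels with entanglement-breaking complement, which include dephasing channels;
- erasure and amplitude damping channels with loss probability below $1/2$.

Tensor products of regular channels are regular.

*Quantifying fluctuations*—Call a state $\tau$ *faithful* for a degradable channel if $\mathcal N(\tau)>0$. Then also $\mathcal N^c(\tau)>0$, and we define
$$
\begin{aligned}
L^\tau&:=-\log\mathcal N(\tau)\otimes I_E+I_B\otimes\log\mathcal N^c(\tau),\\
G^\tau&:=V^\dagger L^\tau V,\qquad 
\Sigma^\tau:=V^\dagger (L^\tau)^2V-(G^\tau)^2\ge0 .
\end{aligned}\tag{2}
$$
The operator $G^\tau$ is the gradient of the coherent information at $\tau$, and $\operatorname{Tr}\tau G^\tau=I(\tau)$. The number $\sigma(\tau)^2:=\operatorname{Tr}\tau\Sigma^\tau$ is the part of the variance of $L^\tau$ that is generated by the channel.

The remaining part comes from the input and is described by oscillators. Write $\rho=\sum_ip_i|i\rangle\langle i|$, including zero eigenvalues. Introduce one annihilation operator $a_{ij}$ for each pair with $p_i>p_j$. For a Hermitian operator $X$, set
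$$\widehat X:=\sum_{p_i>p_j}\sqrt{p_i-p_j}\,\big(X_{ij}a_{ij}+X_{ji}a_{ij}^\dagger\big). \tag{3}$$
These quadratures satisfy $[\widehat X,\widehat X']=\operatorname{Tr}\rho[X,X']$.

*Information-processing task*—Let $w$ be a Borel probability measure on the degradable channels $\mathcal N_v$ from $A$ to a fixed output system. We attach the index $v$ to all the quantities above.

In an $(n,M)$ code, Alice prepares a state $\psi_{RA^n}$ with $|R|=M$, without knowing $v$. She sends $A^n$ through $\mathcal N_v^{\otimes n}$. Bob, who knows $v$, applies a decoder. Let $F_v$ be the squared fidelity of the result with the maximally entangled state $\Phi$ of Schmidt rank $M$, and define
$$F^*(n,M):=\sup_{\text{codes}}\int F_v\,dw(v).$$
By linearity, $\psi$ may be taken pure and forward classical communication does not increase $F^*$. By teleportation, $F^*$ is therefore also the optimal entanglement fidelity for transmitting an $M$-dimensional system with one-way LOCC assistance. Let $M^*(n,\varepsilon)$ be the largest $M$ with $F^*(n,M)\ge1-\varepsilon$.

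For a rate $r>0$, define
$$F_>(r):=\sup_\rho\, w\{v:I_v(\rho)>r\},\qquad F_\ge(r):=\sup_\rho\, w\{v:I_v(\rho)\ge r\}.$$

**Theorem 1.** *For every mixture of degradable channels, if $\frac1n\log M_n\to r>0$, then*
$$F_>(r)\le\liminf_{n} F^*(n,M_n)\le\limsup_{n} F^*(n,M_n)\le F_\ge(r).$$

Both bounds are nonincreasing, and $F_\ge(r)\le F_>(r')$ for $r'<r$. They therefore agree at all but countably many rates. This is the quantum form of the classical outage formula.

For a finite mixture, the two bounds are step functions. The optimal rate at a typical fixed error lies at one of their jumps, where Theorem 1 is inconclusive. We now resolve the jumps.

Call $\rho$ *critical* for $r$ if $w\{v:I_v(\rho)\ge r\}>F_>(r)$. Let $Z$ be a standard normal variable and put $P_\sigma(x):=\Pr[x+\sigma Z>0]$, allowing $\sigma=0$. For a critical $\rho$ that is faithful for the channels in the following sum, define
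$$
\lambda_\rho(c):=w\{v:I_v(\rho)>r\}
+\sup_{Y\ge0}\Big\|\sum_{v:\,I_v(\rho)=r}w_v\,P_{\sigma_v(\rho)}\Big(\widehat{G_v^\rho}+\operatorname{Tr}[Y(G_v^\rho-r)]-c\Big)\Big\|. \tag{4}
$$
Here $Y$ ranges over positive semidefinite operators on $A$, and the norm is the operator norm on the oscillators of $\rho$.

**Theorem 2.** *Let $w$ be a finite mixture of regular degradable channels, and let $r>0$. Suppose that $\mathcal N_v(\rho)>0$ whenever $\rho$ is critical for $r$ and $I_v(\rho)\ge r$. Put*
$$\mathcal F(c):=\max\Big\{F_>(r),\ \sup_{\rho\ \mathrm{critical}}\lambda_\rho(c)\Big\}.$$
*If $\log M_n=nr+c\sqrt n+o(\sqrt n)$, then for every $\delta>0$,*
$$\mathcal F(c+\delta)\le\liminf_nF^*(n,M_n)\le\limsup_nF^*(n,M_n)\le\mathcal F(c-\delta).$$
*In particular, $F^*(n,M_n)\to\mathcal F(c)$ at every continuity point of the nonincreasing function $\mathcal F$.*

If $\mathcal F>1-\varepsilon$ to the left of a point $c_\varepsilon$ and $\mathcal F<1-\varepsilon$ to its right, the theorem gives
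$$\log M^*(n,\varepsilon)=nr+c_\varepsilon\sqrt n+o(\sqrt n).$$
Bob's knowledge of $v$ is inessential here, since he can identify the channel from $n^{1/4}$ test uses.

In (4), $Y$ is a shift of the input state by $Y/\sqrt n$, and the norm is an optimization over the state of the collective modes. When the commutators $\operatorname{Tr}\rho[G_u^\rho,G_v^\rho]$ vanish, the quadratures can be replaced by numbers. One then obtains a sum of Gaussian distribution functions optimized over shifts, as in the classical theory [12–14]. For a single channel at capacity, $G^\rho-r$ is nonpositive and supported on $\ker\rho$. Then $\lambda_\rho(c)=P_{\sigma(\rho)}(-c)$, in agreement with [7,8].

*A converse from two-extendibility*—The pretty strong converse of [1] rests on the fact that two interchangeable receivers cannot both decode. In a symmetric dilation, the interchangeable systems are $E$ and $E'$. We show that the observable $L^\tau$ measures how much entanglement Bob can nevertheless hold. Write $L_n^\tau:=\sum_{i=1}^nL^\tau_i$.

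Call a sequence $\gamma_n$ *admissible* for a degradable channel if $\gamma_n/(\sqrt n\log n)\to\infty$. For a regular channel, we require only $\gamma_n/\log n\to\infty$.

**Proposition 1.** *Fix a degradable channel, a faithful state $\tau$, and an admissible sequence $\gamma_n$. Uniformly over $M$ and over all $(n,M)$ codes,*
$$F\le\Pr\big[L_n^\tau\ge\log M-\gamma_n\big]+o(1),$$
*where $L_n^\tau$ is measured on $V^{\otimes n}\psi$.*

The right side is the expectation of an operator on $A^n$. The bounds for different channels can therefore be added as operators, and this produces the norm in (4).

*Limitations on quantum devices*—For a qubit input, $I_v(\rho)>0$ forces $\rho$ to have full rank, so the rank hypothesis of Theorem 2 is automatic. The theorem thus covers every finite mixture of qubit dephasing, erasure and amplitude damping channels of positive capacity, with arbitrary strengths and axes.

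To exhibit the effect of the commutators, consider a qutrit with one level monitored by the environment. Alice does not know which of three levels it is. For $v=0,1,2$ and $\omega=e^{2\pi i/3}$, let
$$|u_v\rangle=\tfrac12\big(\sqrt3|0\rangle+\omega^v|1\rangle\big),\qquad \Pi_v=|u_v\rangle\langle u_v|+|2\rangle\langle2|,$$
$$\mathcal N_v(\rho)=\Pi_v\rho\,\Pi_v+(I-\Pi_v)\rho\,(I-\Pi_v). \tag{5}$$
Let $t\in(0,1)$ solve $t^3+t^4=1$, and put
$$Q=-3\log t\approx0.863,\qquad g=Q\sqrt{\tfrac{8t}{12t+9}}\approx0.509 .$$
Let $x_v=(\omega^{-v}a+\omega^va^\dagger)/\sqrt2$ be three quadratures of one oscillator. They sum to zero.

**Corollary 1.** *For the uniform mixture of the channels (5), $\frac1n\log M^*(n,\varepsilon)\to Q$ for all $0<\varepsilon<1/3$. Theorem 2 applies at $r=Q$, with*
$$\mathcal F(c)=\Big\|\frac13\sum_{v=0}^2\mathbf 1\{x_v>c/g\}\Big\|. \tag{6}$$
*Moreover:*

1. *For every $\varepsilon\in[0.314,1/3)$, there is $c>0$ such that $\log M^*(n,\varepsilon)\ge nQ+c\sqrt n$ for all large $n$.*
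2. *For every $c>0$, there is $\varepsilon>0$ such that $\log M^*(n,\varepsilon)\le nQ-c\sqrt n$ for all large $n$.*

In this example every $\sigma_v$ is zero. If the $x_v$ commuted, (6) would equal $1$ for $c<0$ and $2/3$ for $c\ge0$, and there would be no $\sqrt n$ term at any $\varepsilon\in(0,1/3)$. Both effects in the corollary are thus due to noncommutativity.

At $c=0$, (6) is Tsirelson's question of how often the coordinate of an oscillator can be positive [19,20]. Three numbers that sum to zero cannot all be positive. Hence an oscillator state that exceeds $2/3$ must have a Wigner function with negative values.

*Discussion*—We obtained an outage formula for mixtures of degradable channels and, for finite regular mixtures satisfying the rank condition, the exact second-order law. The second-order coding problem is a spectral problem for oscillators, and non-Gaussian states of the collective modes can be necessary to solve it.

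We have not settled whether an outage formula holds for mixtures of nondegradable channels. We also have no second-order result without regularity; the dilation in Section A acquires the eigenvalue $-1$ exactly at the 50% erasure channel. Finally, our proof uses compactness and gives no rate of convergence, which would be needed for benchmarks at a specific $n$.

---

## Supplemental Material

We write $V_n=V^{\otimes n}$. For a vector $\varphi$, the symbol $\varphi_{RE}$ denotes the marginal of $|\varphi\rangle\langle\varphi|$, and similarly for other systems.

### A. Symmetric dilations

We recall the construction of [3]. Let $W_0$ dilate a degrading channel. The isometry
$$\tfrac1{\sqrt2}\big(|0\rangle\otimes W_0V+|1\rangle\otimes\mathrm{SWAP}_{E'E}\,W_0V\big)$$
has marginal channel $\mathcal N^c$ on $E$. Since $B$ is minimal, this isometry equals $WV$ for an isometry $W$ on $B$. Take $J_C$ to flip the added qubit.

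For any symmetric dilation, the marginals on $E$ and $E'$ agree. Hence $\mathcal D:=\operatorname{Tr}_CW(\cdot)W^\dagger$ is a degrading channel. We use this $\mathcal D$ below.

In the following examples $J_C=I$. Restricting to minimal $B$ and $E$ compresses $T$, which preserves $T>-I$.

*Hadamard channels.* Here $V=\sum_x|x\rangle_B|e_x\rangle_E\langle \alpha_x|$ with unit vectors $e_x$. Take $W|x\rangle=|e_x\rangle_{E'}|x\rangle_C$. Then $T=\sum_x|x\rangle\langle x|\otimes|e_x\rangle\langle e_x|\ge0$.

*Erasure and amplitude damping.* Here $V|j\rangle=\sqrt{1-p}\,|j,0\rangle+\sqrt p\,|0,j\rangle$ for $j\ge1$. Amplitude damping has, in addition, $V|0\rangle=|0,0\rangle$. With $s=p/(1-p)$, take $W|0\rangle=|0,0\rangle$ and $W|j\rangle=\sqrt s\,|j,0\rangle+\sqrt{1-s}\,|0,j\rangle$. Then $T$ fixes $|0,0\rangle$ and maps $|j,k\rangle$ to $s|k,j\rangle$ for $j,k\ge1$. On the span of $|j,0\rangle$ and $|0,j\rangle$, it is
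$$\begin{pmatrix}1-s&\sqrt s\\ \sqrt s&0\end{pmatrix}.$$
Its eigenvalues lie in $\{1,s,-s\}$, so the channel is regular for $p<1/2$.

### B. Proof of Proposition 1

The first lemma is a weighted version of the overlap bound in [4, Eq. (25)].

**Lemma 1.** *For $i=1,2$, let $\varphi_i\in RBE$ be supported on a projector $\Pi_i$ on $B$, and suppose $(\varphi_i)_{RE}\le I_R\otimes\theta_i/M$. Then*
$$|\langle\varphi_1|T|\varphi_2\rangle|\le\frac1M\sqrt{\operatorname{Tr}[\theta_1\mathcal D(\Pi_2)]\,\operatorname{Tr}[\theta_2\mathcal D(\Pi_1)]}.$$

*Proof.* Write $\varphi_i=\sum_m|m\rangle_R\otimes\varphi_{im}$, and regard $\varphi_{im}$ as a $|B|\times|E|$ matrix. By hypothesis, the Gram operator of the row $[\varphi_{i1},\dots,\varphi_{iM}]$ is at most $I\otimes\theta_i^{\mathsf T}/M$. Factoring this row through a contraction gives
$$\varphi_{im}=M^{-1/2}K_{im}(\theta_i^{1/2})^{\mathsf T},\qquad\sum_mK_{im}K_{im}^\dagger\le\Pi_i .$$
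Write $W=\sum_lW_l\otimes|l\rangle_C$ in an eigenbasis of $J_C$, with eigenvalues $j_l=\pm1$. The $W_l$ are Kraus operators of $\mathcal D$. The swap acts on matrices by transposition, so
$$
\begin{aligned}
\langle\varphi_1|T|\varphi_2\rangle&=\sum_{m,l}j_l\operatorname{Tr}\big[(W_l\varphi_{1m})^\dagger(W_l\varphi_{2m})^{\mathsf T}\big]\\
&=\frac1M\sum_{m,l}j_l\operatorname{Tr}\big[(\theta_2^{1/2}W_lK_{1m})^\dagger(\theta_1^{1/2}W_lK_{2m})^{\mathsf T}\big].
\end{aligned}
$$
Apply Cauchy–Schwarz. Then use $\sum_{m,l}\|\theta_2^{1/2}W_lK_{1m}\|_2^2\le\operatorname{Tr}[\theta_2\mathcal D(\Pi_1)]$, and the same bound with $1$ and $2$ exchanged. ∎

Call $\varphi\in RB^nE^n$ *decoupled* if $\varphi_{RE^n}\le I_R\otimes\theta/M$ for a state $\theta$. Such a vector has norm at most one. Every code has a decoupled vector with
$$\sqrt F=\langle\varphi|V_n\psi\rangle. \tag{7}$$
Indeed, take $\varphi=U^\dagger(\Phi\otimes\zeta)$, where $U$ dilates the decoder and $\zeta$ is the optimal unit vector on the remaining systems.

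Let $P$ project onto the $+1$ eigenspace of $T$. Note that $PV=V$.

**Lemma 2.** *Under the hypotheses of Proposition 1, $\|P^{\otimes n}f(L_n^\tau)\varphi\|\to0$. The convergence is uniform over $M$, over decoupled $\varphi$, and over functions $f$ with $|f|\le1$ that vanish on $[\log M-\gamma_n,\infty)$.*

*Proof.* Fix $\delta\in(0,1)$. Let $N=\sum_i(I-P)_i$ and $s=\|T-P\|\le1$. For a polynomial $q$ with $q(0)=1$,
$$\|T^{\otimes n}q(N)-P^{\otimes n}\|\le\max_{1\le j\le n}|q(j)|s^j. \tag{8}$$
We choose $q$ to make this at most $\delta$. Denote its degree by $d$, and put $h=\max_{0\le j\le d}|q(j)|$, where $j$ is an integer.

In general, a Chebyshev polynomial rescaled to $[1,n]$ works, with $d=O_\delta(\sqrt n)$ and $h=1$.

In the regular case $s<1$, and $q$ can be chosen independently of $n$. This is trivial for $s=0$. For $s>0$, the sequences $(j^ks^j)_{j\ge0}$, with $k=0,1,\dots$, span a dense subspace of $c_0$. To see this, suppose $\mu\in\ell^1$ annihilates them. Then $\sum_j\mu_js^je^{zj}$ is analytic for $\operatorname{Re}z<-\ln s$ and has all derivatives zero at the origin, so $\mu=0$. Now approximate $(1,0,0,\dots)$ and rescale.

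Newton's formula gives
$$q(N)=\sum_{|S|\le d}(\Delta^{|S|}q)(0)\,(I-P)^{\otimes S},\qquad|(\Delta^kq)(0)|\le2^kh,$$
where $S\subseteq\{1,\dots,n\}$ and $\Delta$ is the forward difference. Expand $I-P$ in products of a unitary on $B$ and a unitary on $E$, with coefficients of total modulus $\alpha$. Then $q(N)$ is a linear combination of unitaries $u_{B^n}\otimes u'_{E^n}$ that act on at most $d$ sites. Its coefficients have total modulus at most $h(1+2\alpha n)^d$.

Let $\beta=\mathcal N(\tau)^{\otimes n}$ and $\eta=\mathcal N^c(\tau)^{\otimes n}=\mathcal D^{\otimes n}(\beta)$. Let $\Pi_b$ and $\Pi'_e$ be their eigenprojectors, with eigenvalues $b$ and $e$. There are at most $m_n=(n+1)^{|B|+|E|}$ pairs $(b,e)$. On $\Pi_b\otimes\Pi'_e$ we have $L_n^\tau=\log(e/b)$. Let $\kappa$ bound the condition numbers of $\mathcal N(\tau)$ and $\mathcal N^c(\tau)$.

Apply Lemma 1 to the $n$-fold dilation and the vectors
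$$\varphi_1=(\Pi_{b_1}\otimes\Pi'_{e_1})\varphi,\qquad\varphi_2=(u\Pi_{b_2}\otimes u'\Pi'_{e_2})\varphi .$$
We may take $\theta_1=\Pi'_{e_1}\theta\,\Pi'_{e_1}$ and $\theta_2=u'\Pi'_{e_2}\theta\,\Pi'_{e_2}u'^\dagger$. We have
$$\mathcal D^{\otimes n}(\Pi_{b_1})\le\eta/b_1,\qquad\mathcal D^{\otimes n}(u\Pi_{b_2}u^\dagger)\le\kappa^d\eta/b_2,$$
together with $\operatorname{Tr}\theta_1\eta\le e_1$ and $\operatorname{Tr}\theta_2\eta\le\kappa^de_2$. If $f$ is nonzero on both blocks, it follows that
$$|\langle\varphi_1|T^{\otimes n}|\varphi_2\rangle|\le\frac{\kappa^d}M\sqrt{\frac{e_1e_2}{b_1b_2}}\le\kappa^d2^{-\gamma_n}.$$
Summing over blocks and unitaries, and using (8), gives
$$\|P^{\otimes n}f(L_n^\tau)\varphi\|^2\le\delta+m_n^2\,h\,(1+2\alpha n)^d\kappa^d\,2^{-\gamma_n}.$$
The last term tends to zero for admissible $\gamma_n$, and $\delta$ was arbitrary. ∎

To prove Proposition 1, split (7) using the projector $\mathbf 1\{L_n^\tau\ge\log M-\gamma_n\}$ and its complement. The first part is at most the square root of the stated probability. The second is $o(1)$ by Lemma 2, since $V_n\psi=P^{\otimes n}V_n\psi$. ∎

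### C. Collective fluctuations

For an operator $X$ on $A$, put
$$\overline X=\frac1n\sum_iX_i,\qquad X^{(n)}=\frac1{\sqrt n}\sum_iX_i .$$
A sequence of states on $A^n$ is *$\rho$-concentrated* if $\langle(\overline X-\operatorname{Tr}\rho X)^2\rangle\to0$ for every Hermitian $X$. We allow sequences defined only along a subsequence of $n$.

A *step* is a smooth function $h:\mathbb R\to[0,1]$ whose derivative is a Schwartz function. It has a representation
$$h(x)=h(0)+\int\frac{e^{isx}-1}{s}\,m(s)\,ds \tag{9}$$
with $m$ a Schwartz function. Consequently $\|[h(H),X]\|\le\|m\|_1\|[H,X]\|$ for Hermitian $H$. The function $h^\sigma(x):=\mathbb E\,h(x+\sigma Z)$ is again a step.

**Lemma 3.** *Consider a $\rho$-concentrated sequence of inputs.*

*(a) For faithful $\tau$, we have $L_n^\tau/n\to\operatorname{Tr}\rho G^\tau$ in probability.*

*(b) If $\rho$ is faithful and $I(\rho)=r$, then for every step $h$,*
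$$\Big\langle V_n^\dagger\, h\Big(\frac{L_n^\rho-nr}{\sqrt n}\Big)V_n\Big\rangle-\Big\langle h^{\sigma(\rho)}\big((G^\rho-r)^{(n)}\big)\Big\rangle\to0 .$$

*Proof.* Part (a) follows from the identity
$$V_n^\dagger(L_n^\tau/n-x)^2V_n=(\overline{G^\tau}-x)^2+\overline{\Sigma^\tau}/n .$$

For (b), drop the superscripts. Taylor expansion gives
$$V^\dagger e^{iy(L-r)}V=e^{iy(G-r)}e^{-y^2\Sigma/2}+O(|y|^3).$$
Both operators are contractions, so this holds for all real $y$. Set $y=s/\sqrt n$ and telescope over the $n$ factors:
$$V_n^\dagger e^{is(L_n-nr)/\sqrt n}V_n=e^{is(G-r)^{(n)}}e^{-s^2\overline\Sigma/2}+O(|s|^3/\sqrt n).$$
By concentration, replacing $\overline\Sigma$ by $\sigma(\rho)^2$ changes the expectation by at most $s^2\,o(1)$, uniformly in $s$. Now integrate using (9). ∎

Let $\mathcal X$ be the real space of Hermitian $X$ with $\operatorname{Tr}\rho X=0$. Write $X=X_0+X_1$, where $X_0$ is the pinching of $X$ in the eigenspaces of $\rho$. This gives $\mathcal X=\mathcal X_0\oplus\mathcal X_1$. The map (3) vanishes on $\mathcal X_0$ and is a bijection from $\mathcal X_1$ onto the space of quadratures. Adding a real linear functional of $X_1$ to $\widehat X$ is therefore implemented by a displacement unitary.

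We use the Bochner theorem for quantum–classical systems [21], in the following form. Let $\phi$ be continuous on $\mathcal X$ with $\phi(0)=1$. Suppose that all the matrices
$$\Big[\phi(X^l-X^k)\,e^{\operatorname{Tr}\rho[X^k,X^l]/2}\Big]_{k,l}$$
are positive semidefinite. Then
$$\phi(X)=\int e^{iz(X_0)}\operatorname{Tr}\big[\varrho_z\,e^{i\widehat X}\big]\,d\mu(z), \tag{10}$$
where $\mu$ is a probability measure on the dual of $\mathcal X_0$ and the $\varrho_z$ are oscillator density operators.

**Lemma 4.** *Take finitely many $X_v\in\mathcal X$, steps $h_v$, and nonnegative weights with $\sum_vw_v\le1$. Put*
$$H_n=\sum_vw_vh_v(X_v^{(n)}),\qquad\Lambda=\sup_{Y\ge0}\Big\|\sum_vw_vh_v(\widehat X_v+\operatorname{Tr}YX_v)\Big\|.$$

*(a) On every $\rho$-concentrated sequence, $\limsup_n\langle H_n\rangle\le\Lambda$.*

*(b) For every $\delta>0$, there is a $\rho$-concentrated sequence of vectors*
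$$\psi_n=\sum_{k=1}^K\alpha_k\,\psi_{k,n}^{\otimes n},\qquad\|\psi_n\|\to1, \tag{11}$$
*with $\lim_n\langle H_n\rangle\ge\Lambda-\delta$. Here $K$ and the $\alpha_k$ are fixed, and each $\psi_{k,n}\in A'A$ is a unit vector with $A$-marginal $\rho+O(n^{-1/2})$.*

*Proof of (a).*

**Step 1: reduction to bounded variances.** We have $\|[X^{(n)},X'^{(n)}]\|\le\|[X,X']\|$. Hence conjugation by $e^{i\xi X^{(n)}}$ moves $X'^{(n)}$ and $H_n$ by $O(|\xi|)$ in norm, and moves $\overline{X'}$ by $O(|\xi|/\sqrt n)$.

For each $X$ in a basis of $\mathcal X$ in turn, perform the measurement with Kraus operators
$$(2\pi D^2)^{-1/4}\exp\big[-(X^{(n)}-y)^2/4D^2\big],\qquad y\in\mathbb R,$$
where $D\ge1$. Averaged over $y$, this is conjugation by $e^{i\xi X^{(n)}}$ with $\xi$ a centered Gaussian of standard deviation $1/(2D)$.

On average, the measurements therefore change $\langle H_n\rangle$ by $O(1/D)$ and preserve concentration. The average of $\langle(X^{(n)}-y)^2\rangle$ equals $D^2$ just after $X$ is measured, and is $O(D^2)$ at the end.

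By Markov's inequality, bounded variances and concentration hold outside a set of outcomes of probability $1/D$. Since $0\le H_n\le I$, some outcome outside this set loses only $O(1/D)$ in $\langle H_n\rangle$. As $D$ is arbitrary, it suffices to treat sequences for which every $X^{(n)}$ has bounded variance.

**Step 2: the limit state.** Pass to a subsequence attaining the limit superior. Let $y_n(X)=\langle X^{(n)}\rangle$. This equals $\operatorname{Tr}Y_nX$, where $Y_n\ge0$ is $\sqrt n$ times the average one-site marginal. Put
$$\phi_n(X)=\big\langle e^{i(X^{(n)}-y_n(X))}\big\rangle .$$
Duhamel's formula, the variance bound and the commutator bound give
$$|\phi_n(X)-\phi_n(X')|=O\big(\|X-X'\|(1+\|X'\|)\big).$$
A further subsequence therefore converges locally uniformly to a continuous function $\phi$.

Telescoping the Baker–Campbell–Hausdorff expansion gives, in norm,
$$e^{iX^{(n)}}e^{iX'^{(n)}}=e^{i(X+X')^{(n)}}e^{-\overline{[X,X']}/2}+O(n^{-1/2}).$$
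By concentration, $\phi$ satisfies the positivity condition above. It thus has the form (10).

The translates of $h_v$ are uniformly bounded and uniformly Lipschitz. Convergence in law therefore yields
$$\langle H_n\rangle=\int\sum_vw_v\operatorname{Tr}\Big[\varrho_z\,h_v\big(\widehat X_v+z(X_{v,0})+y_n(X_v)\big)\Big]d\mu(z)+o(1). \tag{12}$$

**Step 3: the shifts are allowed.** Let $\mathcal Y$ be the convex cone of functionals $X\mapsto\operatorname{Tr}YX$ on $\mathcal X_0$, with $Y\ge0$. We claim that for every $z\in\operatorname{supp}\mu$, the distance from $z+y_n|_{\mathcal X_0}$ to $\mathcal Y$ tends to zero.

Suppose not. Along a subsequence, separation gives $\delta>0$ and positive operators $B_n\in\mathcal X_0$ of unit norm with $(z+y_n)(B_n)\le-\delta$. We may assume that $B_n\to B_\infty$. Positivity of $B_n$ gives
$$B_n^{(n)}-y_n(B_n)\ge z(B_n)+\delta .$$
The left side converges in law to $z'(B_\infty)$, with $z'$ distributed according to $\mu$. Hence $z'(B_\infty)\ge z(B_\infty)+\delta$ almost surely. This contradicts $z\in\operatorname{supp}\mu$.

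The restriction of $y_n$ to $\mathcal X_1$ is removed by a displacement. By the claim, the integrand of (12) has limit superior at most $\Lambda$ for almost every $z$. It is bounded by one, so Fatou's lemma proves (a).

*Proof of (b).* Choose $Y$ within $\delta/2$ of the supremum. Let $\Omega_n\in A'A$ purify
$$\rho_n=\frac{\rho+Y/\sqrt n}{1+\operatorname{Tr}Y/\sqrt n}.$$
The expectation of a product of operators $e^{iX^{(n)}}$ in $\Omega_n^{\otimes n}$ is the $n$th power of a one-site expectation. Expanding to order $1/n$ shows that it converges to the corresponding expectation in the Gaussian state with characteristic function
$$\exp\big(i\operatorname{Tr}YX-\tfrac12\operatorname{Tr}\rho X^2\big).$$

This state is represented by $X\mapsto\widehat X+\operatorname{Tr}YX+z(X_0)$. Here $z$ has a centered Gaussian law $\mu$, and the oscillators are independently in thermal states of mean occupation $p_j/(p_i-p_j)$.

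In its cyclic representation, the Weyl operators generate $L^\infty(\mu)$ tensored with all bounded oscillator operators. Since $0\in\operatorname{supp}\mu$, the operator
$$\sum_vw_vh_v\big(\widehat X_v+\operatorname{Tr}YX_v+z(X_{v,0})\big)$$
has norm at least $\Lambda-\delta/2$ in this representation. By cyclicity, its expectation is at least $\Lambda-\delta$ on some unit vector obtained from the cyclic vector by a finite combination of Weyl operators. Let their coefficients be $\alpha_k$ and their arguments be $X^k$.

Take $\psi_{k,n}=e^{iX^k/\sqrt n}\,\Omega_n$. The norm of (11) and the characteristic function of each $X_v^{(n)}$ converge to those of the chosen vector. Hence $\langle H_n\rangle$ converges to the required value. Each term of (11) is $\rho$-concentrated, and so is their finite sum. ∎

### D. Upper bounds in Theorems 1 and 2

Data processing gives
$$\operatorname{Tr}\rho G^\tau-I(\rho)=D(\mathcal N(\rho)\|\mathcal N(\tau))-D(\mathcal N^c(\rho)\|\mathcal N^c(\tau))\ge0 .$$
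For $\tau=(1-s)\rho+s\pi$, with $\pi$ maximally mixed, this implies $(1-s)\operatorname{Tr}\rho G^\tau\le I(\tau)-sI(\pi)$. Letting $s\to0$, we obtain
$$I(\rho)=\inf_{\tau>0}\operatorname{Tr}\rho G^\tau. \tag{13}$$

A general code is not concentrated at a single $\rho$. We must therefore combine bounds that use different states $\tau$.

Let $\mathfrak A$ be the C\*-algebra of bounded sequences of operators on $A^n$, modulo sequences that tend to zero in norm. The averages $\overline X$ commute in $\mathfrak A$. The map $X\mapsto\overline X$ is positive and unital, so each character of the algebra they generate is evaluation at a point of the state space $\mathcal S$ of $A$. We obtain a unital \*-homomorphism $f\mapsto(f_n)$ from $C(\mathcal S)$ to $\mathfrak A$ that sends the function $\rho\mapsto\operatorname{Tr}\rho X$ to $\overline X$ (compare [15]).

A *cutoff* for $\mathcal N_v$ is either the identity or a sequence of operators
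$$\chi\big((L^\tau_{v,n}-nr)/s_n\big),\qquad s_n\to\infty,$$
where $\chi$ is a step and $\tau$ is faithful. We require it to equal one wherever $L^\tau_{v,n}\ge\log M_n-\gamma_n$, for some admissible $\gamma_n$.

**Lemma 5.** *Fix a finite mixture. Suppose that each $\rho\in\mathcal S$ is assigned cutoffs $\chi_v^\rho$ and a number $b(\rho)$ such that*
$$\limsup_n\sum_vw_v\big\langle V_{v,n}^\dagger(\chi_v^\rho)^2V_{v,n}\big\rangle\le b(\rho)$$
*on every $\rho$-concentrated sequence. Then, for every $\delta'>0$, there are finitely many states $\rho^j$ and a continuous partition of unity $f^j$, with $f^j$ supported within distance $\delta'$ of $\rho^j$, such that uniformly over codes,*
$$\sum_vw_vF_v\le\sum_jb(\rho^j)\langle\psi|f^j_n|\psi\rangle+\delta'+o(1).$$

*Proof.* First, for any two cutoffs $\chi,\chi'$ of a channel, $V_n^\dagger\chi\chi'V_n$ commutes with all averages in $\mathfrak A$. Indeed, $\overline{VXV^\dagger}\,V_n=V_n\overline X$. Also $\|[\overline{VXV^\dagger},L_n^\tau]\|=O(1)$, so by (9) the commutator of $\overline{VXV^\dagger}$ with a cutoff is $O(1/s_n)$.

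Put $O^\rho=\sum_vw_vV_{v,n}^\dagger(\chi_v^\rho)^2V_{v,n}\in\mathfrak A$. The joint spectrum of $O^\rho$ and the averages is a compact subset of $[0,1]\times\mathcal S$. Suppose it contains $(x,\rho)$. Then
$$(O^\rho-x)^2+\sum_X(\overline X-\operatorname{Tr}\rho X)^2$$
is not invertible in $\mathfrak A$, where $X$ runs over a Hermitian basis. Its lowest eigenvectors give a $\rho$-concentrated subsequence with $\langle O^\rho\rangle\to x$. Hence $x\le b(\rho)$.

By compactness, $\rho$ has a neighborhood such that $fO^\rho\le(b(\rho)+\delta')f$ in $\mathfrak A$ for every $f\ge0$ supported there. Shrink these neighborhoods to radius at most $\delta'$. Choose a finite subcover, with centers $\rho^j$, and a subordinate partition of unity. Choose Hermitian representatives with $\sum_jf_n^j=I$.

Fix $v$ and write $\chi_j=\chi_v^{\rho^j}$. By (7),
$$\sqrt{F_v}=\sum_j\langle\varphi|\chi_jV_nf^j_n\psi\rangle+\sum_j\langle(I-\chi_j)\varphi|V_nf^j_n\psi\rangle .$$
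The second sum is $o(1)$ by Lemma 2. Thus $F_v\le\|\Theta\psi\|^2+o(1)$, where $\Theta=\sum_j\chi_jV_nf_n^j$. In $\mathfrak A$, the commutation established above gives
$$\sum_jf^jV_n^\dagger\chi_j^2V_n-\Theta^\dagger\Theta=\frac12\sum_{j,k}f^jf^k\,V_n^\dagger(\chi_j-\chi_k)^2V_n\ge0 .$$
Sum over $v$ with weights $w_v$, and use $f^jO^{\rho^j}\le(b(\rho^j)+\delta')f^j$. ∎

**Upper bound in Theorem 1.** Choose a subsequence of codes attaining the limit superior. By separability of $C(\mathcal S)$, we may assume that
$$\langle\psi_n|f_n|\psi_n\rangle\to\int f\,d\nu$$
for all $f\in C(\mathcal S)$, where $\nu$ is a probability measure.

Fix $v$ and $\delta>0$. If $I_v(\rho)\le r-3\delta$, use (13) to choose $\tau$ with $\operatorname{Tr}\rho G_v^\tau<r-2\delta$. Take $s_n=n$, and a step that is zero below $-2\delta$ and one above $-\delta$. Lemma 3(a) allows $b(\rho)=0$. For all other $\rho$, take the identity cutoff and $b(\rho)=1$.

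Apply Lemma 5 to the single channel $\mathcal N_v$. Since $I_v$ is uniformly continuous, letting $\delta'\to0$ gives
$$\limsup_nF_v\le\nu\{\rho:I_v(\rho)>r-4\delta\}.$$
Now let $\delta\to0$. Fatou's lemma and Fubini's theorem yield
$$\limsup_n\int F_v\,dw\le\int w\{v:I_v(\rho)\ge r\}\,d\nu(\rho)\le F_\ge(r).\qquad∎$$

**Upper bound in Theorem 2.** Take $s_n=\sqrt n$, and a step $\chi$ that is zero on $(-\infty,c-\delta]$ and one on $[c-\delta/2,\infty)$. It defines cutoffs because $\gamma_n=\delta\sqrt n/4$ is admissible for regular channels. Assign them as follows.

- If $I_v(\rho)<r$, use a state $\tau$ with $\operatorname{Tr}\rho G_v^\tau<r$. By Lemma 3(a), this channel contributes zero.
- If $\rho$ is critical and $I_v(\rho)=r$, use $\tau=\rho$.
- Otherwise, use the identity.

For noncritical $\rho$, we may take $b(\rho)=w\{v:I_v(\rho)\ge r\}\le F_>(r)$.

For critical $\rho$, apply Lemmas 3(b) and 4(a) with $X_v=G_v^\rho-r$. Since $(\chi^2)^\sigma(x)\le P_\sigma(x-c+\delta)$, we may take $b(\rho)=\lambda_\rho(c-\delta)$.

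In both cases $b(\rho)\le\mathcal F(c-\delta)$, and Lemma 5 completes the proof. ∎

### E. Lower bounds in Theorems 1 and 2

Let $\psi_n$ have the form (11), normalized. Let $\Gamma:A'^n\to R$ have independent standard complex Gaussian entries, scaled to variance $1/M_n$. Then $\mathbb E\,\Gamma^\dagger\Gamma=I$. Let $\widetilde F(\Gamma)$ be the optimal fidelity for the input $\Gamma\psi_n/\|\Gamma\psi_n\|$, multiplied by $\|\Gamma\psi_n\|^2$.

**Lemma 6.** *If $\rho$ is faithful and $\gamma_n/\log n\to\infty$, then*
$$\mathbb E\,\widetilde F\ge\Pr\big[L_n^\rho\ge\log M_n+\gamma_n\big]-o(1),$$
*where $L^\rho_n$ is measured on $\Psi=V_n\psi_n$.*

*Proof.* Use the notation $\beta,\eta,\Pi_b,\Pi'_e,m_n$ of Lemma 2, with $\tau=\rho$, and write $M=M_n$.

**Step 1: truncation.** The vector $\Psi_k=(V\psi_{k,n})^{\otimes n}$ has $B^n$-marginal $\beta_k^{\otimes n}$, where $\beta_k=\mathcal N(\rho)+O(n^{-1/2})$. Put
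$$\Xi=\beta^{-1/2}\beta_k^{\otimes n}\beta^{-1/2},\qquad\Psi_k'=\beta^{1/2}\,\mathbf 1\{\Xi\le n\}\,\beta^{-1/2}\Psi_k .$$
Then $(\Psi_k')_{B^n}\le n\beta$, and
$$\|\Psi_k-\Psi'_k\|^2\le\frac{\operatorname{Tr}\beta\,\Xi^2}{n}=\frac{\big(\operatorname{Tr}\beta_k\,\mathcal N(\rho)^{-1}\beta_k\big)^n}{n}=\frac{(1+O(1/n))^n}{n}.$$
Summing over $k$ gives a vector $\Psi'$ with $\|\Psi-\Psi'\|\to0$ and $\Psi'_{B^n}\le O(n)\beta$.

Let $\xi=\mathbf 1\{L_n^\rho\ge\log M+\gamma_n\}\Psi'$. The block $(\Pi_b\otimes\Pi_e')\Psi'$ has a $B^n$-marginal of norm at most $O(n)b$. Its complementary marginal has the same norm and is supported on $I\otimes\Pi'_e$, so it is at most $O(n)(b/e)\,I\otimes\eta$. Cauchy–Schwarz over the blocks gives
$$\xi_{A'^nE^n}\le\frac{\epsilon_n}{M}\,I\otimes\eta,\qquad\epsilon_n=O(n)\,m_n^2\,2^{-\gamma_n}\to0. \tag{14}$$

**Step 2: decoupling.** This is the standard second-moment argument [18]. The mean of $(\Gamma\xi)_{RE^n}$ is $I_R\otimes\xi_{E^n}/M$. Let $\mathcal E$ be the deviation from this mean. Hölder's inequality and Wick's formula give, respectively,
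$$\|\mathcal E\|_1^2\le M\|\eta^{-1/4}\mathcal E\eta^{-1/4}\|_2^2,\qquad\mathbb E\|\eta^{-1/4}\mathcal E\eta^{-1/4}\|_2^2=\|\eta^{-1/4}\xi_{A'^nE^n}\eta^{-1/4}\|_2^2 .$$
By (14), $\mathbb E\|\mathcal E\|_1^2\le\epsilon_n\|\xi\|^2\to0$.

**Step 3: decoding.** Let $\zeta$ purify $\xi_{E^n}$. By Uhlmann's theorem and the Powers–Størmer inequality, there is a decoding isometry $U$ with
$$\|U\Gamma\xi-\Phi\otimes\zeta\|^2\le\|\mathcal E\|_1 .$$
Therefore
$$\|\xi\|\sqrt{\widetilde F}\ge|\langle\Phi\otimes\zeta|U\Gamma\Psi\rangle|\ge|\langle\Gamma\xi|\Gamma\Psi\rangle|-\sqrt{\|\mathcal E\|_1}\,\|\Gamma\Psi\| .$$
Taking expectations gives $\|\xi\|\,(\mathbb E\widetilde F)^{1/2}\ge|\langle\xi|\Psi\rangle|-o(1)$. Both $\|\xi\|^2$ and $\langle\xi|\Psi\rangle$ equal the stated probability up to $o(1)$, which proves the lemma. ∎

The law of $\Gamma$ does not depend on the channel, and $\mathbb E\|\Gamma\psi_n\|^2=1$. Hence
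$$F^*(n,M_n)\ge\int\mathbb E\,\widetilde F_v\,dw(v). \tag{15}$$

**Lower bound in Theorem 1.** Let $\rho$ have full rank, and let $\psi_n$ be the $n$th tensor power of a purification. If $I_v(\rho)>r$, Lemmas 3(a) and 6 give $\mathbb E\widetilde F_v\to1$. By (15) and Fatou's lemma,
$$\liminf_nF^*(n,M_n)\ge w\{v:I_v(\rho)>r\}.$$
The right side is lower semicontinuous in $\rho$. Its supremum over full-rank states is therefore $F_>(r)$. ∎

**Lower bound in Theorem 2.** Theorem 1 already gives the lower bound $F_>(r)$. Fix a critical $\rho$, and choose a step $h$ with
$$\mathbf 1\{x>c+\delta\}\le h(x)\le\mathbf 1\{x\ge c+\delta/2\}.$$
Take the sequence of Lemma 4(b) for $X_v=G_v^\rho-r$ and $h_v=h^{\sigma_v(\rho)}$, where $v$ ranges over the channels with $I_v(\rho)=r$.

Apply Lemma 6 with $\gamma_n=\delta\sqrt n/4$ to each channel with $I_v(\rho)\ge r$. By Lemma 3(a), those with $I_v(\rho)>r$ have $\mathbb E\widetilde F_v\to1$. By Lemma 3(b), the others together contribute at least $\langle H_n\rangle-o(1)$ to (15).

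Since $h^\sigma(x)\ge P_\sigma(x-c-\delta)$, and the loss in Lemma 4(b) is arbitrarily small, we obtain $\liminf_nF^*(n,M_n)\ge\lambda_\rho(c+\delta)$. ∎

### F. Proof of Corollary 1

**The critical input.** The complement of (5) is a two-outcome measurement. The channels are therefore Hadamard, and hence regular. Let
$$\rho=\operatorname{diag}(p_0,0,1-p_0),\qquad p_0=\frac{4t}{4t+3}.$$
The normalized compression of $\rho$ to $\Pi_v$ is $\tilde\rho_v=t^4|u_v\rangle\langle u_v|+t^3|2\rangle\langle2|$. The remaining level has weight $p_0/4$, so $\mathcal N_v(\rho)>0$.

With $V_v=\Pi_v\otimes|0\rangle+(I-\Pi_v)\otimes|1\rangle$, we have $L_v^\rho V_v=V_vG_v^\rho$. Here $G_v^\rho$ equals $-\log\tilde\rho_v$ on $\Pi_v$ and is zero elsewhere. Thus $\sigma_v(\rho)=0$, and
$$G_v^\rho-Q=\frac Q{\sqrt3}\big(\omega^{-v}|0\rangle\langle1|+\omega^v|1\rangle\langle0|\big)-\frac{2Q}3|1\rangle\langle1|. \tag{16}$$
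In particular $I_v(\rho)=Q$.

For any state $\rho'$, with normalized compressions $\tilde\rho'_v$,
$$\sum_vI_v(\rho')=3Q-2Q\langle1|\rho'|1\rangle-\sum_v\operatorname{Tr}[\Pi_v\rho']\,D(\tilde\rho'_v\|\tilde\rho_v).$$
Suppose all three coherent informations are at least $Q$. Then $\rho'$ is supported on the span of $|0\rangle$ and $|2\rangle$, and $\tilde\rho'_v=\tilde\rho_v$. Since $\Pi_v$ is injective on that span, $\rho'=\rho$.

On the other hand, replace $|0\rangle$ in $\rho$ by $\cos\vartheta\,|0\rangle-\sin\vartheta\,|1\rangle$. By (16), both $I_1$ and $I_2$ increase to first order in $\vartheta>0$. Hence $F_>(Q)=2/3$, and $\rho$ is the only critical input.

It also follows that $F_>(r)=1$ for $r<Q$ and $F_\ge(r)\le2/3$ for $r>Q$. Theorem 1 gives the first assertion.

**The limit.** Equations (3) and (16) give $\widehat{G_v^\rho}=gx_v$. The shift $\operatorname{Tr}[Y(G_v^\rho-Q)]=-\frac{2Q}3Y_{11}$ is nonpositive, so $Y=0$ is optimal. The resulting norm is at least $2/3$, as one sees by displacing far in a direction in which two of the $x_v$ grow. This proves (6).

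**Statement 1.** We use the trial space of [20], spanned by the number states $|0\rangle,|3\rangle,|6\rangle$. Rotation by $2\pi/3$ acts trivially on it, so the three $x_v$ have the same law there.

For Hermite functions $\phi_j$ with $j$ even and $\phi_k$ with $k$ odd, the Wronskian identity gives
$$\langle j|\operatorname{sgn}x_0|k\rangle=\frac{\phi_j(0)\,\phi_k'(0)}{k-j}.$$
Matrix elements between states of equal parity vanish. Thus
$$|\langle0|\operatorname{sgn}x_0|3\rangle|^2=\frac1{3\pi},\qquad|\langle6|\operatorname{sgn}x_0|3\rangle|^2=\frac5{48\pi}.$$
The top eigenvector in the trial space therefore has
$$\Pr[x_v>0]=\frac12+\frac18\sqrt{\frac7\pi}>0.6865 .$$
For this fixed vector, $\Pr[x_v>c/g]$ is continuous in $c$. Hence $\mathcal F(c)>0.686$ for all sufficiently small $c>0$, and Theorem 2 gives statement 1.

**Statement 2.** By Theorem 2, it suffices to prove $\mathcal F(c)<1$ for every real $c$. Suppose instead that a sequence of unit vectors has $\Pr[x_v>c/g]\to1$ for all three $v$.

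Heterodyne detection produces three random variables that sum to zero. Each is distributed as $x_v$ plus an independent Gaussian of variance $1/2$. Their lower tails are tight, and the zero sum makes their upper tails tight as well. The laws of the $x_v$ are therefore tight.

The operator $\mathbf 1\{|x_0|\le K\}\,\mathbf 1\{|x_1|\le K\}$ is compact for every $K$, so the sequence is precompact. A limit vector has $x_v\ge c/g$ almost surely for each $v$.

For this vector, the same zero-sum argument gives a Gaussian upper tail for $x_0$. Its wavefunction in the $x_1$ representation, which is a fractional Fourier transform, is then an entire function. That function vanishes on a half-line and is therefore zero, a contradiction. ∎
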